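\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Double Inertial Tseng Splitting near the Critical Step Size:\\ a Sharp $1/\ln^2 n$ Threshold for Weak Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The double inertial Tseng method of Wang, Lei, Long and Chen bounds its step size by a factor $\sigma_n=\mu+\mu_n$ times the inverse of a local Lipschitz estimate. It is known to converge when $\sigma_n\to\mu<1$. We determine how fast $\sigma_n\le 1$ may approach the critical value $1$. Under their conditions on the other parameters, the iterates converge weakly to a solution if $\liminf(1-\sigma_n)\ln^2n>0$. For nondecreasing factors this condition is exact. Whenever it fails, we construct, for any admissible constant inertial and relaxation parameters and zero step-size increments, a solvable monotone inclusion on which the iterates have no weak limit. For finite-dimensional or strongly monotone problems the much weaker condition $\sum(1-\sigma_n)=\infty$ suffices, and it is exact for constant parameters.
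\end{abstract}

\section{Introduction}

Throughout, $H$ is a real Hilbert space, and we consider the monotone inclusion problem
\begin{equation}\label{mip}
\text{find } x^*\in H \text{ with } 0\in (A+B)x^*,
\end{equation}
where $A:H\to H$ is monotone and $L$-Lipschitz and $B:H\to2^H$ is maximal monotone. We write $\Omega$ for its solution set. Monotone variational inequalities and many composite minimization and saddle point problems have this form \cite{BC}.

Tseng \cite{T} solved \eqref{mip} by the iteration
\[
y_n=(I+\lambda_nB)^{-1}(x_n-\lambda_nAx_n),\qquad x_{n+1}=y_n-\lambda_n(Ay_n-Ax_n),
\]
which converges weakly if $\lambda_n$ stays in a compact subset of $(0,1/L)$. A uniform gap between $\lambda_nL$ and $1$ is still assumed in recent work such as \cite{LTPV}. If $L$ is unknown, one may bound the next step size by a factor $\mu<1$ times an inverse difference quotient of $A$. Liu and Yang \cite{LY} let such step sizes grow by summable increments. Relaxation and inertia were added to Tseng's method by Cholamjiak et al.\ \cite{CHC} and Bo\c t et al.\ \cite{BSV}. Methods with two inertial points were studied by Yao et al.\ \cite{YIS} and by Cortild and Peypouquet \cite{CP}.

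Wang, Lei, Long and Chen \cite{W} combined these devices. To obtain longer steps, they also replaced $\mu$ by a variable factor $\sigma_n=\mu+\mu_n$. Their theorems require $\mu<1$ and $\mu_n\to0$, so the gain disappears in the limit. We ask how large $\sigma_n$ can be made. Factors $\sigma_n\ge1$ can stall the method (Remark \ref{r:stall}), so the question is how fast the \emph{margin} $\gamma_n:=1-\sigma_n$ may tend to zero.

Related results suggest the answer $\sum\gamma_n=\infty$. A divergent series of this kind guarantees weak convergence of the Krasnosel'ski\u\i--Mann iteration \cite[Section 5.2]{BC}, and Santamaria \cite{S} obtained an exact criterion of the same type for extended Douglas--Rachford splitting. The Krasnosel'ski\u\i--Mann proof uses a nonincreasing residual. Such descent properties can fail for Tseng's method, as an example of Upadhyaya et al.\ \cite[Example B.1]{ULG} shows. We know of no earlier criterion for the self-adaptive Tseng method with $\sigma_n\to1$. We show that the expected answer is correct in finite dimensions and far from correct in Hilbert spaces. Our results are the following.

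\begin{itemize}
\item Under the conditions of \cite{W} on the other parameters, the iterates converge weakly to a solution if $\sigma_n\le1$ and $\liminf\gamma_n\ln^2n>0$ (Theorem \ref{t:weak}).
\item If $\sigma_n\le 1$ is nondecreasing and $\liminf\gamma_n\ln^2n=0$, weak convergence can fail. We give a counterexample, with zero step-size increments, for every such sequence and every admissible constant choice of the inertial and relaxation parameters (Theorem \ref{t:counter}).
\item If $H$ is finite-dimensional or $A+B$ is strongly monotone, then $\sum\gamma_n=\infty$ gives strong convergence. In the second case the error is $O(\exp(-c\sum_{i\le n}\gamma_i))$. For constant parameters and $\gamma_n\to0$, a planar example shows that the condition and the order of the exponent are optimal (Theorems \ref{t:strong} and \ref{t:planar}).
\end{itemize}

Section 2 lists the known facts that we use. Section 3 states the algorithm and treats weak convergence, and Section 4 treats strong convergence. Section 5 constructs the infinite-dimensional example, and Section 6 concludes.

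\section{Preliminaries}

We put $M=A+B$. The letters $c$ and $C$ denote positive constants that do not depend on the iteration indices and may change from line to line.

\begin{lemma}[\cite{BC}]\label{l:max}
Let $A$ be monotone and Lipschitz on $H$, and let $B$ be maximal monotone. Then $M$ is maximal monotone, and the resolvents of $B$ and $M$ are nonexpansive and defined everywhere. If $\xi_n\in My_n$, $\xi_n\to0$ and $y_n\rightharpoonup y$, then $y\in\Omega$.
\end{lemma}

\begin{lemma}[Opial; see \cite{BC}]\label{l:opial}
Suppose that $\Omega\neq\emptyset$, that $\|x_n-x^*\|$ converges for each $x^*\in\Omega$, and that all weak sequential cluster points of $\{x_n\}$ lie in $\Omega$. Then $\{x_n\}$ converges weakly to a point of $\Omega$.
\end{lemma}

\begin{lemma}[\cite{BC}]\label{l:qf}
If nonnegative sequences satisfy $\Phi_{n+1}+b_n\le(1+\pi_n)\Phi_n$ and $\sum\pi_n<\infty$, then $\Phi_n$ converges and $\sum b_n<\infty$.
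\end{lemma}

\begin{lemma}[Hardy; {\cite[Theorem 326]{HLP}}]\label{l:hardy}
For $b_1,\dots,b_K\ge0$ one has $\sum_{l=1}^K\big(\frac1l\sum_{i=1}^lb_i\big)^2\le4\sum_{l=1}^Kb_l^2$.
\end{lemma}

\begin{lemma}[\cite{V,BC}]\label{l:ext}
A nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$. A monotone subset of $H\times H$ is contained in the graph of a maximal monotone operator.
\end{lemma}

\section{Weak convergence}

We use the following conditions. The first three are taken from \cite{W}, and the fourth replaces the requirement $\sigma_n\to\mu<1$.
\begin{itemize}
\item[$(C_1)$] $\Omega\ne\emptyset$.
\item[$(C_2)$] $A$ is monotone and $L$-Lipschitz, and $B$ is maximal monotone.
\item[$(C_3)$] For some $\varepsilon>1$,
\[
0\le\alpha_n\le1,\qquad 0\le\beta_n\le\bar\beta<\frac{3+2\varepsilon-\sqrt{8\varepsilon+17}}{2\varepsilon},\qquad 0<\theta_n\le\frac1{1+\varepsilon},
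\]
and the sequences $\beta_n$, $\theta_n$ and $a_n:=(1-\theta_n)\beta_n+\theta_n\alpha_n$ are nondecreasing.
\item[$(C_4)$] $p_n\ge0$, $\sum p_n<\infty$, $\inf\sigma_n>0$ and $\gamma_n=1-\sigma_n\ge0$.
\end{itemize}

\begin{algorithm}[\cite{W}]\label{alg}
Given $x_0,x_1\in H$ and $\lambda_1>0$, compute for $n\ge1$
\begin{align*}
w_n&=x_n+\alpha_n(x_n-x_{n-1}),\qquad z_n=x_n+\beta_n(x_n-x_{n-1}),\\
y_n&=(I+\lambda_nB)^{-1}(w_n-\lambda_nAw_n),\\
x_{n+1}&=(1-\theta_n)z_n+\theta_n\big(y_n-\lambda_n(Ay_n-Aw_n)\big),\\
\lambda_{n+1}&=\min\Big\{\frac{\sigma_n\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \lambda_n+p_n\Big\}.
\end{align*}
The fraction is read as $+\infty$ if $Aw_n=Ay_n$.
\end{algorithm}

In \cite{W} the method stops if $w_n=y_n$, in which case $y_n\in\Omega$. We omit this test. It is never met in our examples.

\begin{remark}\label{r:stall}
Let $\sigma_n\ge1$ for all $n$. Take $A=I$, $B=0$, $\lambda_1=1$, $p_n=0$ and $x_0=x_1\ne0$. Then $\lambda_n=1$ and $x_n=x_1\notin\Omega$ for all $n$.
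\end{remark}

We set
\[
v_n=x_n-x_{n-1},\qquad d_n=w_n-y_n,\qquad e_n=\lambda_n(Aw_n-Ay_n),\qquad g_n=d_n-e_n,
\]
and $m_n=\|v_n\|+\|g_n\|$. The definitions of $y_n$ and $x_{n+1}$ give
\begin{equation}\label{basic}
g_n\in\lambda_nMy_n,\qquad v_{n+1}=a_nv_n-\theta_ng_n.
\end{equation}
Under $(C_3)$ the sequences $\beta_n,\theta_n,a_n$ have limits $\beta<1$, $\theta\in(0,\frac12)$ and $a<1$. Hence $\alpha_n$ has a limit $\alpha$. Following the weights of Attouch and Cabot \cite{AC}, we put
\[
t_n=\sum_{i\ge n}a_na_{n+1}\cdots a_i,\qquad h_n=\theta_n(1+t_{n+1}),\qquad u_n=x_n+t_nv_n.
\]
Then $t_n\to a/(1-a)$ and $h_n\to h:=\theta/(1-a)$. Since $t_n=a_n(1+t_{n+1})$, \eqref{basic} yields
\begin{equation}\label{u}
u_{n+1}=u_n-h_ng_n,\qquad u_n-y_n=d_n+(t_n-\alpha_n)v_n.
\end{equation}

\begin{lemma}\label{l:step}
Under $(C_2)$ and $(C_4)$, the step sizes lie in a compact subset of $(0,\infty)$, and the numbers $\pi_n:=\max\{\lambda_n^2/\lambda_{n+1}^2-1,0\}$ are summable. Moreover,
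\begin{align}
2\ip{g_n}{d_n}&\ge\|g_n\|^2+(\gamma_n-\pi_n)\|d_n\|^2,\label{angle}\\
\|d_n\|&\le C(\|w_n-x\|+\|\xi\|)\quad\text{whenever }\xi\in Mx.\label{res}
\end{align}
\end{lemma}

\begin{proof}
By induction, $\min\{\lambda_1,\inf\sigma_i/L\}\le\lambda_n\le\lambda_1+\sum p_i$. The increases of $\lambda_n$ are summable, hence so are its decreases, and $\sum\pi_n<\infty$. The step-size rule gives
\[
\|e_n\|^2\le\sigma_n^2(1+\pi_n)\|d_n\|^2\le(1-\gamma_n+\pi_n)\|d_n\|^2.
\]
Since $2\ip{g_n}{d_n}=\|g_n\|^2+\|d_n\|^2-\|e_n\|^2$, this proves \eqref{angle}. If $\xi\in Mx$, then $x=(I+\lambda_nB)^{-1}(x-\lambda_nAx+\lambda_n\xi)$. Hence $\|y_n-x\|\le(1+\lambda_nL)\|w_n-x\|+\lambda_n\|\xi\|$, and \eqref{res} follows.
\end{proof}

The next lemma shows that $(C_3)$ supplies dissipation that does not vanish with the margin.

\begin{lemma}\label{l:energy}
Assume $(C_1)$--$(C_4)$. There is $c_0>0$ such that, for each $x^*\in\Omega$, the quantity $\Phi_n=\|u_n-x^*\|^2+c_0\|v_n\|^2$ satisfies
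\begin{equation}\label{energy}
\Phi_{n+1}+c\big(m_n^2+\gamma_n\|d_n\|^2+\ip{g_n}{y_n-x^*}\big)\le(1+C\pi_n)\Phi_n
\end{equation}
for all large $n$. Consequently $\|x_n-x^*\|$ converges, $\{d_n\}$ is bounded, and
\begin{equation}\label{tail}
\cE_k:=\sum_{j\ge k}\big(m_j^2+\gamma_j\|d_j\|^2+\pi_j\big)\longrightarrow0.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{u} and \eqref{angle},
\begin{equation}\label{onestep}
\|u_{n+1}-x^*\|^2\le\|u_n-x^*\|^2-2h_n\ip{g_n}{y_n-x^*}-h_n(\gamma_n-\pi_n)\|d_n\|^2-Q_n(v_n,g_n),
\end{equation}
where $Q_n(v,g)=h_n[(1-h_n)\|g\|^2+2(t_n-\alpha_n)\ip gv]$. Let $Q$ be the limit of these forms. In the variables $v$ and $v^+=av-\theta g$, write
\[
Q=q_1\|v\|^2+2q_2\ip v{v^+}+q_3\|v^+\|^2.
\]
Substituting $v^+=v$ and $v^+=-v$ gives
\begin{align*}
\theta(1-a)(q_1+2q_2+q_3)&=(1-\theta)\big[(1-\beta)^2-\theta\beta(1+\beta)\big]-\theta^2\alpha(1+\alpha),\\
\theta(1-a)(q_1-2q_2+q_3)&=(1+a)\big[(1-\theta)(1+\beta)-\theta\alpha\big].
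\end{align*}
The second expression is positive because $\theta<\frac12$ and $\alpha\le1$. At $\theta=1/(1+\varepsilon)$ and $\alpha=1$, the first equals
\[
(1+\varepsilon)^{-2}\big[\varepsilon^2\beta^2-(3\varepsilon+2\varepsilon^2)\beta+\varepsilon^2+\varepsilon-2\big].
\]
This is positive, since the bound on $\bar\beta$ in $(C_3)$ is the smaller root of the bracket. Decreasing $\theta$ or $\alpha$ only increases the first expression. Thus $q_1+q_3>2|q_2|$.

With $c_0=(q_3-q_1)/2$, the form $Q+c_0(\|v\|^2-\|v^+\|^2)$ is therefore positive definite. Taking $g=0$ shows that $c_0(1-a^2)>0$, so $c_0>0$. Since the coefficients converge,
\[
Q_n(v_n,g_n)+c_0(\|v_n\|^2-\|v_{n+1}\|^2)\ge cm_n^2
\]
for large $n$. Monotonicity gives $\ip{g_n}{y_n-x^*}\ge0$, and \eqref{res} gives $\|d_n\|^2\le C\Phi_n$. Now \eqref{onestep} implies \eqref{energy}. The remaining claims follow from Lemma \ref{l:qf}, because it also yields $v_n\to0$.
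\end{proof}

If $\gamma_n\to0$, then \eqref{tail} alone does not force $d_n\to0$. To control $d_n$, we use the classical device of comparing with an exact proximal orbit (cf.\ \cite{BL}).

\begin{lemma}\label{l:compare}
Assume $(C_1)$--$(C_4)$. For all $1\le k<n$,
\begin{equation}\label{compare}
\|d_n\|^2\le C\Big(\cE_k+\|d_k\|^2+\|g_k\|\sum_{j=k}^{n-1}(\|d_j\|+m_j)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Put $s_j=h_j\lambda_j$, $\bar y_k=y_k$ and $\xi_k=g_k/\lambda_k$. For $j\ge k$ define
\[
\bar y_{j+1}=(I+s_jM)^{-1}\bar y_j,\qquad \xi_{j+1}=(\bar y_j-\bar y_{j+1})/s_j.
\]
Then $\xi_j\in M\bar y_j$ for all $j\ge k$. Monotonicity gives $\ip{\xi_j-\xi_{j+1}}{\xi_{j+1}}\ge0$, so $\|\xi_j\|\le\|\xi_k\|\le C\|g_k\|$.

Let $D_j=u_j-\bar y_j$. Then $D_j-D_{j+1}=s_j(g_j/\lambda_j-\xi_{j+1})$, and by monotonicity this vector has a nonnegative inner product with $y_j-\bar y_{j+1}$. Hence
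\[
\|D_{j+1}\|^2-\|D_j\|^2\le-2\ip{D_j-D_{j+1}}{D_{j+1}}\le-2\ip{h_jg_j-s_j\xi_{j+1}}{u_{j+1}-y_j}.
\]
By \eqref{u}, $\|u_{j+1}-y_j-d_j\|\le Cm_j$. By \eqref{angle} and the boundedness of $\{d_j\}$, $-\ip{g_j}{d_j}\le C\pi_j$. Therefore
\[
\|D_{j+1}\|^2-\|D_j\|^2\le C(\pi_j+m_j^2)+C\|g_k\|(\|d_j\|+m_j).
\]
Sum over $k\le j<n$. We have $\|D_k\|\le\|d_k\|+Cm_k$, and \eqref{res} with $x=\bar y_n$ gives $\|d_n\|\le C(\|D_n\|+m_n+m_k)$. This proves \eqref{compare}.
\end{proof}

\begin{theorem}\label{t:weak}
Assume $(C_1)$--$(C_4)$ and
\begin{equation}\label{cond}
\liminf_{n\to\infty}\,(1-\sigma_n)\ln^2n>0.
\end{equation}
Then the iterates of Algorithm \ref{alg} satisfy $\|w_n-y_n\|\to0$, and $\{x_n\}$ converges weakly to a point of $\Omega$.
\end{theorem}

\begin{proof}
Let $n$ be large, $K=\lfloor n/2\rfloor$ and $\cE=\cE_{n-K}$. Put $b_l=\|d_{n-l}\|+m_{n-l}$ for $1\le l\le K$. By \eqref{tail} and \eqref{cond},
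\[
\sum_{l=1}^K\|g_{n-l}\|^2\le\cE,\qquad\sum_{l=1}^Kb_l^2\le C\cE\ln^2n.
\]
Average \eqref{compare} over $k=n-l$, $\sqrt n\le l\le K$, with weights $1/l$. The weights sum to at least $\frac13\ln n$. By the Cauchy--Schwarz inequality and Lemma \ref{l:hardy},
\begin{align*}
\|d_n\|^2&\le C\cE+\frac C{\ln n}\Big(\frac1{\sqrt n}\sum_{l=1}^Kb_l^2+\sum_{l=1}^K\|g_{n-l}\|\,\frac1l\sum_{i=1}^lb_i\Big)\\
&\le C\cE+\frac C{\ln n}\Big(\frac{\cE\ln^2n}{\sqrt n}+\cE\ln n\Big)\le C\cE.
\end{align*}
Thus $d_n\to0$. Since also $v_n\to0$, we get $x_n-y_n\to0$. Moreover $g_n/\lambda_n\in My_n$ tends to $0$. By Lemma \ref{l:max}, all weak sequential cluster points of $\{x_n\}$ lie in $\Omega$. Lemmas \ref{l:energy} and \ref{l:opial} finish the proof.
\end{proof}

The converse is our main result. It is proved in Section 5.

\begin{theorem}\label{t:counter}
Let $(\alpha_n,\beta_n,\theta_n)$ be constant and satisfy $(C_3)$. Let $\{\sigma_n\}\subset(0,1]$ be nondecreasing, with
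\[
\liminf_{n\to\infty}\,(1-\sigma_n)\ln^2n=0.
\]
Then there are a separable Hilbert space, operators satisfying $(C_1)$ and $(C_2)$ with $L=2$, and points $x_0,x_1$ with the following property. Algorithm \ref{alg} with $\lambda_1=1$ and $p_n=0$ has $\lambda_n=1$ for all $n$ and $\limsup\|w_n-y_n\|\ge\frac12$, and $\{x_n\}$ does not converge weakly.
\end{theorem}

\begin{corollary}\label{c:iff}
Fix constant parameters satisfying $(C_3)$ and a nondecreasing sequence $\{\sigma_n\}\subset(0,1]$. Algorithm \ref{alg} converges weakly to a solution for all Hilbert spaces, all problems satisfying $(C_1)$ and $(C_2)$, all initial data and all summable $p_n\ge0$ if and only if \eqref{cond} holds.
\end{corollary}

\begin{remark}
(i) Theorem 3.1 of \cite{W} thus extends to $\mu=1$ and $\mu_n=-(\ln(n+2))^{-s}$ for $0<s\le2$, and for no $s>2$.

(ii) By \eqref{tail}, $\min_{i\le n}\|w_i-y_i\|^2\le C/\sum_{i\le n}\gamma_i$. Under \eqref{cond}, the $O(1/\sqrt n)$ bound of \cite[Theorem 3.2]{W} therefore loses at most a factor $\ln n$. The bound $\min_{i\le n}\operatorname{dist}(0,My_i)=O(1/\sqrt n)$ holds under $(C_1)$--$(C_4)$ alone.
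\end{remark}

\section{Strong convergence}

Under compactness or strong monotonicity, it is enough that $d_n$ be small along a subsequence.

\begin{theorem}\label{t:strong}
Assume $(C_1)$--$(C_4)$ and $\sum\gamma_n=\infty$.
\begin{itemize}
\item[(i)] If $\dim H<\infty$, then $\{x_n\}$ converges to a point of $\Omega$.
\item[(ii)] If $A+B$ is strongly monotone and $\Omega=\{x^*\}$, then $\|x_n-x^*\|\le C\exp\big(-c\sum_{i\le n}\gamma_i\big)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{tail}, $d_n\to0$ along a subsequence. Along a further subsequence, $x_n$ tends to a point $x^*$, and $x^*\in\Omega$ by Lemma \ref{l:max}. The limit of $\|x_n-x^*\|$ exists, so it is zero.

(ii) We have $\ip{g_n}{y_n-x^*}\ge c\|y_n-x^*\|^2$. By \eqref{u}, $\Phi_n\le C(m_n^2+\|d_n\|^2+\|y_n-x^*\|^2)$. Since $\gamma_n\le1$, \eqref{energy} gives $\Phi_{n+1}\le(1+C\pi_n-c\gamma_n)\Phi_n$ for large $n$. Iterate this and use $\|x_n-x^*\|^2\le C\Phi_n$.
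\end{proof}

The next lemma allows us to ignore the step-size rule during finitely many iterations of an example.

\begin{lemma}\label{l:mask}
Assume $(C_1)$ and $(C_2)$, and let $\sigma_n>0$. Suppose that the iterates computed with the step size frozen at $1$ satisfy $\|e_n\|\le\sigma_n\|d_n\|$ for all $n\ge n_0$. Then there are $\nu,K>0$ such that Algorithm \ref{alg} for $A\times0$ and $B\times\nu I$ on $H\times\R$, started at $(x_0,K),(x_1,K)$ with $\lambda_1=1$ and $p_n=0$, has $\lambda_n=1$ for all $n$. Its first components are the given iterates.
\end{lemma}

\begin{proof}
With step size $1$, the two components evolve independently. The new component of $e_n$ is zero. The new component of $d_n$ is $K\frac{\nu}{1+\nu}f_n(\nu)$, where $f_n$ is continuous and $f_n(0)=1$. Choose $\nu>0$ with $f_n(\nu)\ne0$ for all $n<n_0$, and then take $K$ large. Now $\|e_n\|\le\sigma_n\|d_n\|$ for all $n$ in the product space, so the rule never changes the step size.
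\end{proof}

\begin{theorem}\label{t:planar}
Let the parameters in $(C_3)$ be constant, and let $\sigma_n\in(0,1]$ tend to $1$. There are a problem on $\R^2$ satisfying $(C_2)$, with $B$ strongly monotone and $\Omega=\{0\}$, and points $x_0,x_1$ such that Algorithm \ref{alg} with $\lambda_1=1$ and $p_n=0$ satisfies
\[
\|x_n\|\ge c\exp\Big(-C\sum_{i\le n}\gamma_i\Big).
\]
\end{theorem}

\begin{proof}
For a small $\eta>0$, put
\[
s_n=\min\Big\{\eta,\ e^{-\eta n}+2h\sum_{i\ge1}\gamma_ie^{-\eta|n-i|}\Big\}.
\]
Then $e^{-\eta}\le s_{n+1}/s_n\le e^\eta$ and $\sum_{i\le n}s_i\le C(1+\sum_{i\le n}\gamma_i)$. Also $s_n\ge2h\gamma_n$ for large $n$.

Define real numbers by $x_0=1$ and $x_n=x_{n-1}/(1+s_n)$. They obey the stated lower bound. The numbers $b_n=x_{n-1}-x_n=s_nx_n$ are summable, and $b_{n+1}=(1+O(\eta))b_n$. Put $w_n=x_n-\alpha b_n$ and $g_n=(b_{n+1}-ab_n)/\theta$. Uniformly in $n$,
\[
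w_n-w_{n+1}=(1+O(\eta))b_n,\qquad g_n=(h^{-1}+O(\eta))b_n,\qquad g_n-g_{n+1}=O(\eta)b_n.
\]
For small $\eta$, it follows that $w_n$ decreases strictly to some $w_\infty\ge0$, that $g_n\to0$, and that
\[
|g_n-g_{n+1}|\le w_n-w_{n+1},\qquad \frac{s_n}{2h}w_n\le g_n\le w_n.
\]
Let $f$ vanish on $(-\infty,w_\infty]$, interpolate the values $f(w_n)=g_n$ linearly, and be constant on $[w_1,\infty)$. Then $f$ is nonexpansive, so $A=I-f$ is monotone and $2$-Lipschitz. Let $B$ be the normal cone operator of $\{0\}$.

With step size $1$ we get $y_n=0$, $d_n=w_n$ and $e_n=w_n-g_n$, so by \eqref{basic} the method generates $\{x_n\}$. For large $n$ we have $0\le e_n\le\sigma_nd_n$. Now apply Lemma \ref{l:mask}, and note that $B\times\nu I$ is strongly monotone.
\end{proof}

\begin{remark}
If $\sum\gamma_n<\infty$, these iterates stay away from the solution. Hence the series condition in Theorem \ref{t:strong} is necessary in both parts, and the order of the exponent in (ii) is optimal. The margins $\gamma_n=(n+1)^{-s}$ with $0<s\le1$ guarantee convergence in every finite dimension, but not weak convergence in Hilbert spaces.
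\end{remark}

\section{An infinite-dimensional example}

In this section we prove Theorem \ref{t:counter}, and we assume its hypotheses throughout. In particular, $\gamma_n$ is nonincreasing and tends to $0$. We first prescribe the orbit and then find the operators by extension, as in operator interpolation \cite{RTBG}.

The idea is as follows. The orbit is a bump in $L^2(\R)$ that moves a distance $\omega$ per iteration and loses energy of order $\omega^2$. A symmetric unimodal bump can slow down at almost no cost, in the spirit of the weakly but not strongly convergent orbits of Baillon \cite{B} and G\"uler \cite{G}. An odd bump can also speed up. A correction $e_n$ of size $\Lambda\omega$ doubles its speed at an energy cost of order $1/\Lambda$, and the step-size rule tolerates $\Lambda$ up to order $\gamma_n^{-1/2}$. So $\ln n$ doublings are cheap if $\gamma_n\ln^2n$ is small. At top speed the bump can pass a fixed amount of energy to one fixed coordinate and take it back. Repeating this prevents weak convergence.

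\begin{lemma}\label{l:interp}
Let $\{x_n\}_{n\ge0}$ and $\{e_n\}_{n\ge1}$ be sequences in a Hilbert space. For $n\ge1$ put
\[
v_n=x_n-x_{n-1},\quad w_n=x_n+\alpha v_n,\quad g_n=(av_n-v_{n+1})/\theta,\quad y_n=w_n-g_n-e_n.
\]
Suppose that any two tuples $(w,y,g,e)$ and $(\tilde w,\tilde y,\tilde g,\tilde e)$, equal or not, taken from the $(w_n,y_n,g_n,e_n)$ and $(0,0,0,0)$ satisfy
\begin{align}
\ip{g-\tilde g}{y-\tilde y}&\ge0,\label{I1}\\
\ip{e-\tilde e}{w-\tilde w}&\ge\tfrac12\|e-\tilde e\|^2,\label{I2}\\
\ip{e}{w-\tilde y}&\ge\tfrac12\|e\|^2.\label{I3}
\end{align}
Then there are $A,B$ satisfying $(C_2)$, with $L=2$ and $0\in\Omega$, for which the method with step size frozen at $1$ generates these sequences.
\end{lemma}

\begin{proof}
By \eqref{I2} and \eqref{I3}, the assignments $w_n\mapsto w_n-e_n$, $y_n\mapsto y_n$ and $0\mapsto0$ do not increase distances. By Lemma \ref{l:ext} they extend to a nonexpansive map $f$, and we put $A=I-f$. By \eqref{I1} there is a maximal monotone $B$ with $0\in B0$ and $g_n\in By_n$. Then $Aw_n=e_n$, $Ay_n=0$ and $w_n-Aw_n=y_n+g_n\in(I+B)y_n$. The claim follows from \eqref{basic} by induction.
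\end{proof}

On $C_c^\infty(\R)\subset L^2(\R)$ define
\[
(U_s\phi)(x)=\phi(x-s),\qquad D=\frac d{dx},\qquad G=xD+\frac12.
\]
The operators $D$ and $G$ are skew-symmetric, and
\begin{equation}\label{comm}
\partial_sU_s\phi=-U_sD\phi,\qquad GU_s\phi=U_s(G\phi+sD\phi).
\end{equation}
Fix a smooth even function $\phi_0\ge0$ of norm $1$ that is supported in $[-1,1]$ and nonincreasing on $[0,1]$. Put $\phi_1=D\phi_0/\|D\phi_0\|$ and $V=\operatorname{span}\{\phi_0,\phi_1\}$. The functions $\phi_1$ and $G\phi_1$ are odd.

Since $\phi_0$ is a mixture of indicators of centred intervals, $\ip{U_s\phi_0}{\phi_0}$ is nonincreasing in $|s|$. By \eqref{comm} and skew-symmetry,
\begin{equation}\label{unimodal}
\ip{U_sG\phi_0-G\phi_0}{U_s\phi_0-\phi_0}=-s\frac d{ds}\ip{U_s\phi_0}{\phi_0}\ge0.
\end{equation}
A nonzero function with compact support is not periodic, so compactness gives
\begin{equation}\label{chord}
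\|D\phi\|\ge c\|\phi\|,\qquad\|U_s\phi-\phi\|\ge c|s|\,\|\phi\|\qquad(\phi\in V,\ |s|\le2).
\end{equation}

We now schedule the speed $\omega$, the shape $\phi$ of the bump and the extra coordinate $\zeta$ as functions of a slow variable $r$. A prime denotes $d/dr$. Smoothness and bounds for function-valued maps are understood in every Sobolev norm $H^m(\R)$.

\begin{lemma}\label{l:schedule}
There are smooth functions of $r\ge0$, namely positive $\omega,\rho,\delta$, real $\zeta,b_0$, and $\phi,q,\psi$ with values in $C_c^\infty(\R)$, such that the following hold with $\kappa=\omega/\delta$ and $b=(\ln\omega)'$.
\begin{itemize}
\item[(S1)] $\phi\in V$, $\|\phi\|^2+\zeta^2=1$ and $0\le\zeta\le\frac12$. Both $\zeta=0$ and $\zeta=\frac12$ occur for arbitrarily large $r$.
\item[(S2)] The functions $b,(\ln\rho)',(\ln\delta)',\zeta,b_0,\phi,q$ and each of their derivatives are bounded. The function $\psi$ and each of its derivatives are $O(\delta)$.
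\item[(S3)] $Dq=\phi'+(b+b_0)G\phi+\psi$, and $\psi$ vanishes on $[-1,1]$. Moreover $b_0\ge0$, and $b_0=0$ unless $\phi=\phi_0$.
\item[(S4)] $\int_0^\infty\delta\,dr<\infty$ and $\omega\le\rho\le\min\{1,\delta^3\}$. Also $\kappa/\rho\to0$ as $r\to\infty$ within the closure of $\{r:q(r)\ne0\}$.
\item[(S5)] Let $r(t)$ solve $dr/dt=\omega\kappa$ with $r(0)=0$. For each $t_0\ge0$, the value of $\gamma_n(\rho+\zeta)^2/\omega^2$ at $r(t_0+n)$ tends to $0$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $T_0=0$ and $\eta_j=2^{-j}$. By hypothesis we can choose integers $N_j$ such that $T_j=\ln N_j$ satisfies
\[
T_j\ge\max\{T_{j-1},2^j,10\},\qquad\gamma_{N_j}T_j^2\le\eta_j^6.
\]
Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. To \emph{ramp} a quantity by $\pm\ell$ means to give it the derivative $\pm(\chi(\varrho)-\chi(\varrho-\ell))$ for $0\le\varrho\le\ell+1$. Here $\varrho$ is $r$ measured from the start of the current interval.

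We divide $[0,\infty)$ into stages $j=1,2,\dots$, and drop the index $j$ from $T,N,\eta$. Stage $j$ starts with $\phi=\phi_0$, $\zeta=0$ and $\rho=\omega=e^{-T_{j-1}}$. It runs through the following parts. Any of $\omega,\rho/\omega,\phi,\zeta$ that is not mentioned stays constant.
\begin{enumerate}
\item Ramp $\ln\omega$ down until $\omega=1/N$. Then pause for an interval of length $1$.
\item Ramp $\ln(\rho/\omega)$ up until $\rho/\omega=T/\eta$.
\item For $0\le\varrho\le T$, let $\phi=\phi_0\cos\vartheta+\phi_1\sin\vartheta$ with $\vartheta=\frac\pi2\chi(\varrho/T)$.
\item Ramp $\ln\omega$ up until $\omega=\eta^2/T$, so that $\rho=\eta$. Note that $\eta^2/T\ge T^{-3}>1/N$.
\item For $0\le\varrho\le1$, let $\zeta=\frac12\chi(\varrho)$ and $\phi=\sqrt{1-\zeta^2}\,\phi_1$.
\end{enumerate}
The stage ends by running parts 5, 4, 3 and 2 backwards. Its length is $O(T)$, and all junctions are smooth. Statements about parts 2--5 below include their reversals.

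Put $b_0=-b$ in part 1 and $b_0=0$ elsewhere. On stage $j$ define
\[
\psi(x)=-\Big(\int_\R\phi'\Big)\,T^{-2}(D\chi)\Big(\frac{x-1}{T^2}\Big),\qquad q(x)=\int_{-\infty}^x\big[\phi'+(b+b_0)G\phi+\psi\big].
\]
The factor $b+b_0$ vanishes outside part 4, where $G\phi$ is odd. Hence the last integrand has integral zero over $\R$, and $q$ has compact support. Also $q=0$ in parts 1 and 2, and $\psi=0$ outside part 3.

In part 3, $\psi$ and its $r$-derivatives are $O(T^{-2})$ in every Sobolev norm. There $q$ and its $r$-derivatives are $O(1/T)$ pointwise on a support of length $O(T^2)$, so they are bounded in $L^2$. The formula for $Dq$ bounds their higher Sobolev norms. In parts 4 and 5, $q$ is a fixed function times a scalar with bounded derivatives.

Let $f=\sqrt{\eta_j}/T_j$ on stage $j$, and put
\[
\delta(r)=\rho(r)^{1/3}+\int_0^\infty\frac{f(s)}{\cosh(r-s)}\,ds.
\]
Each derivative of either summand is bounded by a multiple of that summand. On stage $j$ we have $\delta\ge c\sqrt\eta/T\ge cT^{-2}$. This proves (S1)--(S3).

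We have $\int f\le C\sum\sqrt{\eta_j}<\infty$. The integral of $\rho^{1/3}$ is $O(e^{-T_{j-1}/3})$ over part 1, $O(T^{5/3}e^{-T/3})$ over parts 2 and 3, and $O(\eta^{1/3})$ over parts 4 and 5. These bounds are summable in $j$, so $\delta$ is integrable. In parts 3--5, $\kappa/\rho=\eta/(T\delta)\le C\sqrt\eta$. The inequalities in (S4) hold by construction.

Finally, $0<\kappa\le\rho^{2/3}\le1$, so $r(t)$ is defined for all $t\ge0$ and tends to infinity. In part 1, the quantity in (S5) equals $\gamma_n$, which tends to $0$. The pause takes time at least $N$. So if stage $j$ starts after time $t_0$, then $n\ge N$ in its parts 2--5. There $\gamma_n\le\eta^6/T^2$ and $(\rho+\zeta)/\omega\le2T/\eta^2$, and the quantity in (S5) is at most $4\eta^2$.
\end{proof}

Since $\delta$ is integrable and $(\ln\delta)'$ is bounded, $\delta\to0$. By (S4), as $r\to\infty$,
\begin{equation}\label{scales}
\omega\le\rho=o(1),\qquad\omega=o(\kappa),\qquad\kappa^2+\rho\kappa=o(\omega).
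\end{equation}

We now define the orbit in $L^2(\R)\times\R$. Evaluate the schedule at $r=r(t)$, and define the position $\tau$ of the bump by $d\tau/dt=\omega$ and $\tau(0)=0$. Thus $dr/d\tau=\kappa$. For a constant $\Gamma>0$ put
\[
R=\exp\Big(\Gamma\int_r^\infty\delta\Big),\qquad X=RU_\tau\phi,\qquad E=RU_\tau(\rho\phi+\kappa q),\qquad x(t)=(X,R\zeta).
\]
For real $t\ge1$ let $v(t)=x(t)-x(t-1)$ and
\begin{gather*}
w=x(t)+\alpha v(t)=:(W,\hat w),\qquad g=\frac{av(t)-v(t+1)}\theta=:(F,\hat g),\\
Y=W-F-E,\qquad y=(Y,0),\qquad\hat e=\hat w-\hat g,\qquad e=(E,\hat e).
\end{gather*}
Then $w=y+g+e$.

\begin{lemma}\label{l:verify}
For a sufficiently large $\Gamma$ there is $t_0\ge1$ such that the tuples $(w,y,g,e)$ at times $t\ge t_0$, together with the zero tuple, satisfy \eqref{I1}--\eqref{I3}. Moreover, for $t\ge t_0$,
\begin{equation}\label{rule}
\|e\|^2+c\,\omega^2\le\|w-y\|^2\le C(\rho+\zeta)^2.
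\end{equation}
\end{lemma}

\begin{proof}
We write $f=\cO(\varphi)$ if $f$ and each of its $\tau$-derivatives are $O(\varphi)$ in every Sobolev norm, or in absolute value for scalars. Only finitely many derivatives and norms are used. For fixed $\Gamma$ we have $1\le R\to1$, the $r$-derivatives of $R$ tend to $0$, and $\Gamma\omega=o(\kappa)$. Hence \emph{all constants below are independent of $\Gamma$}, once the times involved exceed a threshold that may depend on $\Gamma$. By (S2), each of $\omega,\rho,\kappa$ changes by a factor $1+O(\kappa)$ on a $\tau$-interval of bounded length.

\emph{Step 1: expansions.} The $i$th $t$-derivative of $X$ is $O(\omega^i)$, and for $i\ge1$ that of $R\zeta$ is $O(\omega^i\kappa)$. Apply Taylor's formula with integral remainder to $x(t\pm1)$, and use $d/d\tau=\omega^{-1}d/dt$. This gives
\[
W=X+\cO(\omega),\qquad F=-\frac\omega h\,\partial_\tau X+\cO(\omega^2).
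\]
The same holds for the second components, with an extra factor $\kappa$ in the remainders. Since $\partial_\tau R=-\Gamma\omega R$, we obtain
\begin{align}
\partial_\tau X&=-RU_\tau(D\phi-\kappa\phi'+\Gamma\omega\phi),\label{Xt}\\
\frac h\omega F&=RU_\tau(D\phi-\kappa\phi'+\Gamma\omega\phi)+\cO(\omega),\label{F}\\
Y&=X-E+\cO(\omega)=RU_\tau\big((1-\rho)\phi-\kappa q\big)+\cO(\omega),\label{Y}\\
\hat g&=-\frac\omega hR(\kappa\zeta'-\Gamma\omega\zeta)+\cO(\omega^2\kappa),\qquad\hat e=R\zeta+\cO(\omega\kappa).\label{hat}
\end{align}
Apply $D/(1-\rho)$ to \eqref{Y} and subtract the result from \eqref{F}. By (S3), together with $\rho\kappa=o(\omega)$ and $\kappa\psi=\cO(\omega)$, we get
\begin{equation}\label{key}
\frac h\omega F=\frac{DY}{1-\rho}+RU_\tau\big(\kappa(b+b_0)G\phi+\Gamma\omega\phi\big)+\cO(\omega).
\end{equation}
By (S4), $E=\cO(\rho)$, and both $E-\rho X$ and its $\tau$-derivative are $o(\rho)$. With \eqref{chord} and $\|\phi\|^2\ge\frac34$, it follows that
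\begin{equation}\label{sizes}
g=\cO(\omega),\qquad\|g\|\ge c\,\omega,\qquad c(\rho+\zeta)\le\|e\|\le C(\rho+\zeta).
\end{equation}

\emph{Step 2: the angle between $e$ and $g$.} By (S3) and (S1), $\ip{Dq}\phi=\ip{\phi'}\phi=-\zeta\zeta'$. Hence \eqref{Xt} gives
\begin{equation}\label{orth}
\ip E{\partial_\tau X}=R^2\kappa\ip{Dq}\phi+O(\rho\kappa)=-R^2\kappa\zeta\zeta'+O(\rho\kappa).
\end{equation}
Therefore $\ip EF=\frac\omega hR^2\kappa\zeta\zeta'+O(\omega\rho\kappa)$. By \eqref{hat}, $\hat e\hat g\ge-\frac\omega hR^2\kappa\zeta\zeta'-C\omega^2\kappa$. The leading terms cancel, so
\begin{equation}\label{eg}
\ip eg\ge-C\omega\rho\kappa=-o(\omega^2).
\end{equation}
Since $w-y=e+g$, \eqref{sizes} and \eqref{eg} prove \eqref{rule}.

We also have $\omega^2=O(\|e\|^2)$. Using $w=y+g+e$, we see that \eqref{I1}, \eqref{I2} and \eqref{I3} follow at large times from, respectively,
\begin{align}
\ip{F-\tilde F}{Y-\tilde Y}&\ge0,\label{J1}\\
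\ip{E-\tilde E}{Y-\tilde Y}&\ge\tfrac12\|g-\tilde g\|^2,\label{J2}\\
\ip E{Y-\tilde Y}&\ge-\tfrac14\|e\|^2.\label{J3}
\end{align}
Here a tilde marks the values at a second time.

\emph{Step 3: pairs with $|\tau-\tilde\tau|>2$, and the zero tuple.} Take the inner product of \eqref{key} with $Y=RU_\tau\phi+O(\rho+\kappa)$. By skew-symmetry and \eqref{scales},
\begin{equation}\label{diag}
h\ip FY\ge\big(\tfrac34\Gamma-C\big)\omega^2.
\end{equation}
The intervals $[\tau-1,\tau+1]$ and $[\tilde\tau-1,\tilde\tau+1]$ are disjoint. Thus \eqref{F}, \eqref{Y} and an integration by parts give
\[
\frac h\omega\ip F{\tilde Y}=R\tilde R\tilde\kappa\ip{U_\tau\phi}{U_{\tilde\tau}D\tilde q}+O(\kappa\tilde\kappa+\omega+\tilde\omega).
\]
Outside $[-1,1]$ we have $D\tilde q=\tilde\psi$, so the first term is $O(\tilde\kappa\tilde\delta)=O(\tilde\omega)$. Also $\kappa\tilde\kappa\le\kappa^2+\tilde\kappa^2=O(\omega+\tilde\omega)$. Hence $|\ip F{\tilde Y}|\le C(\omega^2+\tilde\omega^2)$, and the same bound holds for $\ip{\tilde F}Y$. With \eqref{diag}, this proves \eqref{J1} for large $\Gamma$.

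Next, $\ip E{Y-\tilde Y}=\rho R^2\|\phi\|^2+o(\rho)\ge\rho/2$, which gives \eqref{J3}. Adding the symmetric inequality and using $\|g-\tilde g\|^2=O(\omega^2+\tilde\omega^2)=o(\rho+\tilde\rho)$ gives \eqref{J2}. If one tuple is zero, its terms drop out and the same estimates apply.

\emph{Step 4: pairs with $|\tau-\tilde\tau|\le2$.} After applying a common translation we may assume that $\tau=0$. We write $F(s),Y(s),E(s),g(s)$ for the values at position $s\in[-2,2]$, and $\Delta$ for the value at $s$ minus the value at $0$. The symbols $\omega,\rho,\kappa,b,b_0,R,\phi,\zeta$ now denote the values at $0$. By Step 1,
\begin{equation}\label{frozen}
Y(s)=RU_s\phi+O(\rho+\kappa)\ \text{ in }C^2,\qquad E(s)=\rho RU_s\phi+o(\rho)\ \text{ in }C^1,
\end{equation}
where $C^i$ stands for $C^i([-2,2];L^2(\R))$.

Multiply \eqref{key} at position $s$ by $\omega(s)/\omega=1+\kappa bs+O(\kappa^2)$, and replace the slow quantities by their values at $0$. The errors are $O(\kappa^2+\rho\kappa)=o(\omega)$ in $C^1$, and the only new main term is $R\kappa bs\,U_sD\phi$. By \eqref{comm} it combines with $R\kappa b\,U_sG\phi$, so that
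\[
\frac h\omega F(s)=\frac{DY(s)}{1-\rho}+R\big[\kappa b\,GU_s\phi+\kappa b_0U_sG\phi+\Gamma\omega U_s\phi\big]+O(\omega)\quad\text{in }C^1.
\]
Apply $\Delta$ and take the inner product with $\Delta Y$. The first term contributes zero. The bracket is $O(\kappa)$ in $C^1$, so in its contribution we may replace $\Delta Y$ by $R(U_s\phi-\phi)$ at a cost of $o(\omega)s^2$. The term with $b$ then vanishes because $G$ is skew-symmetric. The term with $b_0$ is nonnegative by (S3) and \eqref{unimodal}. Hence, by \eqref{chord},
\[
\frac h\omega\ip{\Delta F}{\Delta Y}\ge(c\Gamma-C)\,\omega s^2.
\]
This proves \eqref{J1} for large $\Gamma$.

By \eqref{frozen} and \eqref{chord}, $\ip{\Delta E}{\Delta Y}\ge c\rho s^2$, while $\|\Delta g\|^2\le C\omega^2s^2=o(\rho)s^2$. This proves \eqref{J2}.

For \eqref{J3}, let
\[
f(s)=\ip{E(0)}{Y(0)-Y(s)},\qquad f_0(s)=\rho R^2\ip\phi{\phi-U_s\phi}=\tfrac12\rho R^2\|U_s\phi-\phi\|^2.
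\]
We have $f(0)=f_0(0)=\partial_sf_0(0)=0$, and \eqref{frozen} gives $\partial_s^2(f-f_0)=o(\rho)$. By \eqref{Y}, \eqref{orth} and \eqref{sizes},
\[
|\partial_sf(0)|\le C(\kappa\zeta+\rho\kappa+\rho^2)\le C(\rho+\kappa)\|e\|.
\]
Therefore, by \eqref{chord} and \eqref{scales},
\[
f(s)\ge c\rho s^2-C(\rho+\kappa)\|e\|\,|s|\ge-C\frac{(\rho+\kappa)^2}\rho\|e\|^2=-o(\|e\|^2).
\]
This proves \eqref{J3}.

To finish, fix $\Gamma$ as required in Steps 3 and 4, and then take $t_0$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:counter}]
Put $x_n=x(t_0+n)$ and $e_n=e(t_0+n)$. By Lemmas \ref{l:verify} and \ref{l:interp}, these sequences are generated with step size $1$ by a problem satisfying $(C_1)$ and $(C_2)$ with $L=2$. By \eqref{rule} and (S5), for all large $n$,
\[
(1-\sigma_n^2)\|d_n\|^2\le C\gamma_n(\rho+\zeta)^2\le c\,\omega^2\le\|d_n\|^2-\|e_n\|^2.
\]
Thus $\|e_n\|\le\sigma_n\|d_n\|$ for large $n$. By Lemma \ref{l:mask}, Algorithm \ref{alg} generates this orbit, with one more real coordinate, and has $\lambda_n=1$ throughout.

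The second coordinate of $x_n$ is $R\zeta$, evaluated at $r(t_0+n)$. We have $R\to1$, and the points $r(t_0+n)$ tend to infinity with gaps tending to $0$. By (S1) and (S2), this coordinate has lower limit $0$ and upper limit $\frac12$. Hence $\{x_n\}$ has no weak limit. The second coordinate of $w_n-y_n$ is $\hat w=R\zeta+o(1)$, so $\limsup\|w_n-y_n\|\ge\frac12$.
\end{proof}

\begin{remark}
In this example $I-A$ is nonexpansive, so $A$ is $\frac12$-cocoercive. Hence Corollary \ref{c:iff} is unchanged if only cocoercive operators $A$ are allowed.
\end{remark}

\section{Conclusions}

We have determined how fast the step-size factor of the double inertial Tseng method of \cite{W} may approach $1$ from below.

(i) In Hilbert spaces, a margin of order $1/\ln^2n$ preserves weak convergence under the remaining conditions of \cite{W}. For nondecreasing factors and constant parameters, no smaller order gives such a guarantee, even if it occurs only along a subsequence.

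(ii) For finite-dimensional or strongly monotone problems, a nonsummable margin is sufficient. For constant parameters it is also necessary.

Our counterexamples use constant inertial and relaxation parameters and $p_n=0$. We do not claim them for every variable choice allowed by $(C_3)$ and $(C_4)$. Theorem \ref{t:weak} relies on the strict dissipation in Lemma \ref{l:energy}, and the exact threshold for the unrelaxed method with $\theta_n=1$ is not determined here.

\end{document}
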